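# Approximate Fairness over a Matroid Cannot Be Tested in Few Semi-Streaming Passes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fair independent set of a rank-$k$ matroid, with quotas on $C$ groups, can be found in one streaming pass with $O(kC)$ memory. El Halabi, Fusco, Norouzi-Fard, Tardos and Tarnawski showed that near-linear memory does not suffice in one pass, even if the quotas are halved, and they left two passes open. We prove an unconditional lower bound for any constant number of passes and a polynomially large violation of the quotas. It holds for partition matroids, and even for algorithms that only report whether a fair solution exists. A semi-streaming algorithm needs $\Omega(\log\log C/\log\log\log C)$ passes to distinguish an instance in which every quota can be met from one in which every independent set omits an entire group. The same bounds hold for estimating the optimal load in bipartite load balancing.

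## 1 Introduction

When an algorithm selects a few representatives from a large dataset, it is common to require that each demographic group receive a prescribed share of them. Such quotas may conflict with the other constraints of the application. Before optimizing anything, one would therefore like to know whether they can be met, at least approximately. We study this question when the data arrive as a stream.

Our setting is fair matroid monotone submodular maximization (FMMSM), introduced by El Halabi et al. (2023). The ground set is partitioned into colors $V_1,\dots,V_C$. A set $S$ is *feasible* if it is independent in a given matroid of rank $k$ and $\ell_c\le|S\cap V_c|\le u_c$ for every color $c$. They find a feasible set in one pass with $O(kC)$ memory. With the same memory and two passes, they approximate a submodular objective within a constant factor, provided that the lower bounds are relaxed to $\lfloor\ell_c/2\rfloor$.

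Could this relaxation also bring the memory down to the *semi-streaming* level $\tilde O(k)$? Their two impossibility results leave room for this. The first (their Theorem 1.2) covers many passes, but only exact quotas. The second (their Theorem 1.4) covers halved quotas, but only one pass, and they point out that a two-pass algorithm is not excluded. Moreover, the second result is phrased in terms of *deciding* feasibility, while its proof uses the set that the algorithm returns. It thus leaves the relaxed decision problem open even for one pass.

### 1.1 Our contribution

We show that a semi-streaming algorithm remains impossible if we allow more passes, allow a much larger violation, and ask only for a decision, all at once.

**Theorem 1.1.** *There is an absolute constant $c_0$ with the following property. Let $p\ge1$, $C$ and $\alpha$ be integers with $2\le\alpha\le C^{\varepsilon}$, where $\varepsilon=(2p)^{-c_0p}$. Then, for some $k\in[\alpha C,6\alpha C]$, the following task requires more than $k^{1+\varepsilon}$ bits of memory in $p$ passes. Given an FMMSM instance with a partition matroid of rank $k$ and $C$ colors with $\ell_c=u_c=\alpha$, distinguish with probability at least $2/3$ between two cases:*

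* *(Yes) a feasible set exists;*
* *(No) every independent set is disjoint from some color $V_c$.*

The algorithm may be randomized and may use unlimited time and oracle queries. The objective plays no role. For constant $p$, both the violation $\alpha$ and the memory overhead are polynomial in $C$. Letting $p$ grow gives the following bound, which in particular settles the two-pass question.

**Corollary 1.2.** *Let $2\le\alpha\le2^{(\log C)^{0.99}}$. A semi-streaming algorithm needs $\Omega(\log\log C/\log\log\log C)$ passes for the task of Theorem 1.1. It needs as many passes to find, in a feasible instance, an independent set with at least $\lfloor\ell_c/\alpha\rfloor$ elements of each color $c$.*

Our instances come from *load balancing*, in which each client of a bipartite graph is assigned to an adjacent server so as to minimize the largest load. We obtain the same result for estimating the optimal load.

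**Theorem 1.3.** *Let $p,C,\alpha,\varepsilon$ be as in Theorem 1.1. Consider streams of edges of simple bipartite graphs with $C$ clients and at most $6C$ servers. Distinguishing optimal load $1$ from optimal load greater than $\alpha$, in $p$ passes and with probability at least $2/3$, requires more than $C^{1+\varepsilon}$ bits.*

The proof has two parts. In Section 3 we hide an overloaded set of clients among trees, in such a way that detecting it in few rounds takes almost linear communication. The main idea is to turn overloaded instances into feasible ones by a short sequence of *moves*, each of which can be noticed only along a long path. In Section 4 we bury this instance among decoys. We prove that even superlinear communication then carries only sublinear information about it.

For load balancing, $O(\log C)$ passes suffice for a constant approximation (Assadi, Bernstein and Langley, 2023). We do not close the gap between this and our lower bound, and we have not optimized $\varepsilon$.

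### 1.2 Related work

Streaming load balancing was first studied by Konrad and Rosén (2013); see Hoppenworth, Mahabadi and Tarnawski (2026) for recent one-pass algorithms. The closest lower bound to ours is due to Assadi, Bernstein, Langley, Lau and Wang (2025). They introduce *matching contractors* and prove that one semi-streaming pass cannot *find* an $n^{1/4-o(1)}$-approximate assignment in an $n$-vertex graph. They propose multi-pass lower bounds as a direction for future work. For the one-pass search problem, their exponent is better than ours.

Multi-pass lower bounds for perfect matching (Guruswami and Onak, 2013; Chen et al., 2021) apply only to approximation factors below $2$. We know of no earlier superlinear lower bound for *estimating* the load within a large constant factor, even in one pass. For offline FMMSM, see Mahabadi, Sarkar and Tarnawski (2026) and Chekuri et al. (2026).

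We borrow several techniques.

* Nested Ruzsa–Szemerédi-type graphs were used for search problems by Assadi, Konrad, Naidu and Sundaresan (2024) and by Konrad and Naidu (2024). Building on the latter, Liu et al. (2026) prove a pass lower bound for finding approximate matchings.
* Our contractors adapt the slab construction of Fischer et al. (2002) and Goel, Kapralov and Khanna (2012).
* Assadi, Khanna and Li (2017) combined such graphs with hidden parities to obtain one-pass estimation lower bounds.
* Hiding a parity along long paths follows Verbin and Yu (2011) and Assadi and N (2021).
* We analyze that parity with the density-restoring partition of Göös, Pitassi and Watson (2017) and a Fourier expansion, in the spirit of Fei, Minzer and Wang (2025).

## 2 Preliminaries

Logarithms are to base $2$, and $[n]=\{1,\dots,n\}$.

**Networks.** A *network* is a bipartite graph of clients and servers in which each server has a positive integer capacity. It is *assignable* if every client can be sent to an adjacent server without exceeding any capacity. For a set $K$ of clients, $\operatorname{cap}(K)$ denotes the total capacity of the servers adjacent to $K$. The network is *$\alpha$-overloaded* if $|K|>\alpha\operatorname{cap}(K)$ for some $K$.

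A network defines an FMMSM instance as follows. Each edge becomes $\alpha$ elements. Each client becomes a color with $\ell_c=u_c=\alpha$. Each server becomes a block of a partition matroid, with bound $\alpha$ times its capacity. Assignable networks give Yes instances. An $\alpha$-overloaded network gives a No instance, because an independent set has fewer than $|K|$ elements with colors in $K$.

**Protocols.** In an *$r$-message protocol*, Alice and Bob alternately send messages of fixed lengths, starting with Alice. The last message contains the answer. The *cost* is the total length. A $p$-pass algorithm with $s$ bits of memory, run on Alice's edges followed by Bob's, gives a $2p$-message protocol of cost at most $2ps$.

**Information.** The *deficiency* of a random variable $X$ with range $\Omega$ is $\operatorname{def}(X\mid Z)=\log|\Omega|-\mathrm H(X\mid Z)$. It is nonnegative, obeys the chain rule, and can only increase under further conditioning. We use Pinsker's inequality in the form $\mathrm{TV}\le\sqrt{\mathrm{KL}}$. By Fano's inequality, the entropies of two distributions on $\Omega$ at total variation distance $\delta$ differ by at most $1+\delta\log|\Omega|$. We also need the following two results.

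**Lemma 2.1** (Harsha et al., 2010). *Suppose that both players know a distribution $Q$ and one of them knows a distribution $P$. Using shared randomness and one prefix-free message of expected length $O(\mathrm{KL}(P\|Q)+1)$ from that player, they can agree on a sample distributed exactly as $P$.*

**Lemma 2.2** (Lazebnik and Ustimenko, 1995). *For every prime power $\Delta$ and odd $j\ge3$, there is a $\Delta$-regular bipartite graph with $2\Delta^j$ vertices and girth at least $j+5$.*

## 3 A Sublinear Impossibility Result

Fix integers $r,h\ge2$ and a power of two $\Delta\ge16$. Set
$$q=4h+17,\qquad L_0=rq,\qquad L=qL_0,\qquad \rho=(h+5)L,\qquad A=\Delta^{7\rho},\qquad g=A^3 .$$
Let $B$ be the graph of Lemma 2.2 with $j=2\rho-1$. It has $m\le\Delta^{2\rho}$ vertices, exactly $\Delta^{2\rho}$ edges, and girth greater than $2\rho$. These choices imply
$$2rmL(18\Delta)^L\le g.\tag{1}$$
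Finally, let $N$ be any integer with $g^8\le N\le g^{h-1}$.

### 3.1 Patterns and moves

A *pattern* is a multiset of $A$ subsets of $V(B)$, which we call *rows*. A *move* replaces two rows $H\cup\{v,v'\}$ and $H$ by $H+v$ and $H+v'$, where $v,v'\notin H$ are at distance at least $\rho$. A move does not change the number of rows that contain any given vertex.

**Lemma 3.1.** *There are patterns $\mathcal N$ and $\mathcal Y$ such that (i) at least $\Delta m^2$ rows of $\mathcal N$ equal $V(B)$, (ii) all but at most $2m^2$ rows of $\mathcal Y$ induce forests in $B$, and (iii) at most $\Delta m^4$ moves turn $\mathcal N$ into $\mathcal Y$.*

*Proof.* We write multisets as formal sums. Order the vertices as $v_1,\dots,v_m$, let $H_i=\{v_1,\dots,v_i\}$, and let $B_i$ be the set of vertices at distance less than $\rho$ from $v_i$. By the girth bound, each $B_i$ induces a forest.

For each $i$, take a chain $H_{i-1}\cap B_i=G_0\subset G_1\subset\dots\subset G_l=H_{i-1}$ that adds one vertex at a time. Every added vertex is at distance at least $\rho$ from $v_i$. Hence replacing $[G_j+v_i]+[G_{j-1}]$ by $[G_{j-1}+v_i]+[G_j]$ is a move. Summed over $j$ and then over $i$, the changes made by these at most $m^2$ moves telescope to
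$$[\emptyset]+\sum_i[H_i\cap B_i]-[V(B)]-\sum_i[H_{i-1}\cap B_i].$$

Let $\mathcal R$ be the multiset of the at most $2m^2$ rows that these moves consume. If $\mathcal R$ is present, all the moves can be executed. They therefore turn
$$\mathcal R+[V(B)]+\sum_i[H_{i-1}\cap B_i]\qquad\text{into}\qquad\mathcal R+[\emptyset]+\sum_i[H_i\cap B_i].$$
Since $\mathcal R$ is recovered, it can be used again. Let $\mathcal N$ consist of one copy of $\mathcal R$ and $\Delta m^2$ copies of $[V(B)]+\sum_i[H_{i-1}\cap B_i]$, padded to $A$ rows with empty sets. Let $\mathcal Y$ be the result of running the sequence of moves $\Delta m^2$ times. ∎

### 3.2 The small network

**Inputs.** Above each $v\in V(B)$ we place a *fiber* of $gN$ vertices. For each edge $e$ of $B$ and each endpoint $v$ of $e$, we fix a bijection $\psi_{e,v}$ from $[N]\times[g]$ to the fiber of $v$. These bijections are chosen in Theorem 3.3. A *cell* is a pair $(e,b)\in E(B)\times[N]$. In each cell:

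* Alice holds a permutation $\sigma$ of $[g]$. For each $i\in[g]$ she also holds a table $X_i[1],\dots,X_i[g^8]$ of permutations of $[A]$.
* Bob holds a permutation $\sigma'$ of $[g]$. For each $i\in[g]$ he also holds a pointer $a_i\in[g^8]$ and a permutation $Y_i$ of $[A]$.

Let $e=uw$, with $u$ on the left side of $B$. The $i$-th *link* of the cell joins $\psi_{e,u}(b,\sigma(i))$ to $\psi_{e,w}(b,\sigma'(i))$, and its *label* is the composition $Y_iX_i[a_i]$. Above each edge of $B$ the links form a perfect matching, so together they form a lift $\tilde B$ of $B$. Alice knows the left end of each link and Bob knows the right end.

**Servers and clients.** Each vertex $x$ in the fiber of $v$ has $A$ servers $(x,1),\dots,(x,A)$, called *slots*. If $v$ lies in $A_v$ rows of $\mathcal N$, the first $A_v$ slots have capacity $1$ and the others have capacity $\Delta$. Each cell has a server called its *pool*, of capacity $2m^2g$, and one *dump* server for each player.

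Each cell has $g^{12}$ clients, namely the tuples $(i,j,j',a,z,z',z'')\in[g]^3\times[g^8]\times[A]^3$. Regardless of the input, such a client is adjacent to the pool and to the slots $(\psi_{e,u}(b,j),z)$ and $(\psi_{e,w}(b,j'),z'')$. In addition:

* Alice joins it to her dump unless $\sigma(i)=j$ and $X_i[a](z)=z'$.
* Bob joins it to his dump unless $\sigma'(i)=j'$, $a_i=a$ and $Y_i(z')=z''$.

The capacity of a dump is its degree, which does not depend on the input. The servers that the clients of one cell can be adjacent to have total capacity at most
$$2gA\Delta+2m^2g+2g^{12}\le4g^{12}.\tag{2}$$

**Distributions.** Let $\mathcal P$ be a pattern reachable from $\mathcal N$ by moves. We define an input distribution $\mathcal D_{\mathcal P}$. For each vertex $x$ in the fiber of $v$, independently choose a uniform bijection $\mu_x$ from the rows to $[A]$ that maps the rows containing $v$ onto $[A_v]$. Choose all $\sigma,\sigma',X_i,a_i$ uniformly and independently. Finally, set each $Y_i$ so that a link from $x$ to $x'$ has label $\mu_{x'}\mu_x^{-1}$.

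Since the entries $X_i[a_i]$ are uniform and independent, *each player's input on its own is uniformly distributed*.

**Lemma 3.2.** *Under $\mathcal D_{\mathcal Y}$ the network is always assignable. Under $\mathcal D_{\mathcal N}$ it always has a set $K$ of clients, with $\Delta m^2g$ clients in each cell, such that $\operatorname{cap}(K)\le4|K|/\Delta$.*

*Proof.* Clients adjacent to a dump can be sent there. View each remaining client as an edge between its two slots. These edges form $A$ disjoint copies of $\tilde B$, one for each row. In the copy for a row $H$, the slots above $H$ have capacity $1$ and the others have capacity $\Delta$.

Suppose that $H$ induces a forest. Every edge with an end of capacity $\Delta$ can be sent to that end. The other edges form a lift of a forest, which is again a forest. Root its trees and send each edge to its child end. In $\mathcal Y$, the rows that do not induce forests have at most $2m^2g$ clients per cell, and these fit into the pools.

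For $\mathcal N$, let $K$ consist of the edges of $\Delta m^2$ copies with $H=V(B)$. As $\tilde B$ is $\Delta$-regular, their slots have total capacity $2|K|/\Delta$. The pools contribute another $2|K|/\Delta$. ∎

### 3.3 Hiding a move

We reduce the detection of a move to a *parity problem*. The players hold $\sigma,\sigma',a_i$ as before, but the permutations $X_i[a]$ and $Y_i$ are replaced by bits $\bar X_i[a]$ and $\bar Y_i$. The *bit* of a link is $\bar X_i[a_i]\oplus\bar Y_i$. Let $\nu$ be the uniform distribution on these inputs.

Given $v,v'\in V(B)$ and $\theta\in\{0,1\}$, we define a second distribution $\nu_\theta$. Set $\zeta_x=0$ on the fiber of $v$ and $\zeta_x=\theta$ on the fiber of $v'$, and choose all other bits $\zeta_x$ uniformly and independently. Choose $\sigma,\sigma',\bar X_i,a_i$ uniformly. Then set each $\bar Y_i$ so that a link from $x$ to $x'$ has bit $\zeta_x\oplus\zeta_{x'}$. The next theorem is proved in Appendix A.

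**Theorem 3.3.** *The bijections $\psi_{e,v}$ can be chosen so that the following holds for all $v,v'$ at distance at least $\rho$ and both values of $\theta$. For every deterministic $r$-message protocol of cost at most $N/g^5$, the transcripts under $\nu_\theta$ and $\nu$ are within total variation distance $1/g$.*

We fix such bijections from now on.

**Theorem 3.4.** *For every deterministic $r$-message protocol of cost at most $N/g^5$, the transcripts under $\mathcal D_{\mathcal N}$ and $\mathcal D_{\mathcal Y}$ are within total variation distance $1/10$.*

*Proof.* Consider one move, from $\mathcal P_0$ to $\mathcal P_1$. It transfers $v'$ from the row $H\cup\{v,v'\}$ to the row $H$. Let $\tau$ be the transposition of these two rows.

Given an input from $\nu_\theta$, the players publicly sample bijections $\mu_x$ as in $\mathcal D_{\mathcal P_0}$. In each cell they also publicly sample independent uniform bijections $\omega_{i,a}$ from the rows to $[A]$. If the $i$-th link of the cell goes from $x$ to $x'$, they set, without communicating,
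$$X_i[a]=\omega_{i,a}\,\tau^{\bar X_i[a]}\mu_x^{-1},\qquad Y_i=\mu_{x'}\,\tau^{\bar Y_i}\omega_{i,a_i}^{-1}.$$
The tables $X_i$ are uniform and independent of $(\sigma,\sigma',a_i,\mu,\zeta)$. The label of the link is $(\mu_{x'}\tau^{\zeta_{x'}})(\mu_x\tau^{\zeta_x})^{-1}$.

The two rows agree outside $\{v,v'\}$, so outside these two fibers composing $\mu_x$ with $\tau$ does not change its distribution. On the fiber of $v$ nothing changes. On the fiber of $v'$, composing with $\tau$ turns the distribution for $\mathcal P_0$ into the one for $\mathcal P_1$. The constructed input therefore has distribution $\mathcal D_{\mathcal P_\theta}$.

Applying Theorem 3.3 for each value of the public coins, we see that one move changes the distribution of the transcript by at most $2/g$. All moves together change it by at most $2\Delta m^4/g\le1/10$. ∎

## 4 Semi-streaming Impossibility Results

The bound of Theorem 3.4 is smaller than the number of clients. To amplify it, we use matching contractors with a very large number of matchings compared with their contraction. They are constructed in Appendix B.

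**Lemma 4.1.** *For every integer $t\ge2$ there is an integer $\kappa$ with $t\le\kappa=O(t\log t)$ such that the following holds for every power of two $\beta\ge2$. There are sets $P,Q$ with $|Q|=\beta^\kappa$ and $|P|=\beta^5|Q|$, and injections $\phi_1,\dots,\phi_{\beta^t}:Q\to P$, no two of which agree at any point, such that each set*
$$O_j=\{y\in Q:\ \phi_{j'}(y)\in\phi_j(Q)\text{ for some }j'\ne j\}$$
*has size at most $|Q|/\beta$.*

**Parameters.** Let $r=2p$ and $\lambda=c_1r^2$, where the absolute constant $c_1$ is a sufficiently large multiple of $600$. We use Section 3 with $h=13\lambda^{2r}$, and set
$$\beta=g^{13},\qquad \beta_d=\beta^{6^{r-d}},\qquad T_d=\beta^{\lambda^{2r-d}}\qquad(0\le d\le r).$$
For $d\in[r]$, Lemma 4.1 with $\beta_d$ and $t=\lambda^{2r-d}/6^{r-d}$ gives sets $P_d,Q_d$, injections $\phi_{d,j}$ and sets $O_{d,j}$, for $j\in[T_d]$. Since $c_1$ is large,
$$T_d\le|Q_d|\le T_d^{O(r\log\lambda)}\le T_{d-1}^{1/100},\qquad \prod_{l>d}|Q_l|\le T_d^{1/50},\qquad\beta^{6^r}\le T_r^{1/100}.\tag{3}$$
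Put $n_d=\prod_{l\le d}|Q_l|$ and $C_d=g^{12}\prod_{l>d}|P_l|$. Because $\prod_{l>d}\beta_l^5=\beta_d/\beta$, we have
$$g\,n_dC_d=\beta_d\,n_r .\tag{4}$$
By (3) and the case $d=0$ of (4),
$$gC_0\le n_d\,T_d^{1/4}\qquad(0\le d\le r).\tag{5}$$
In particular $gn_r\le C_0\le T_0=g^h$. So $N=n_r/|E(B)|$, which is a power of $\Delta$, satisfies $g^8\le N\le g^{h-1}$. We identify the cells of the small network with $Q_1\times\dots\times Q_r$ in an arbitrary way.

### 4.1 First step: adding decoys

Consider the tree whose nodes of depth $d\le r$ are the sequences $(j_1,y_1,\dots,j_d,y_d)$ with $j_l\in[T_l]$ and $y_l\in Q_l$. The *address* of such a node is $(y_1,\dots,y_d)$. Thus the address of a leaf is a cell. A *large input* consists of:

* an *index* $J\in[T_d]$ at each node of depth $d-1$, for $d\in[r]$, held by the player who does *not* send the $d$-th message;
* at each leaf, an input for one cell for each of the two players.

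The root is *critical*. If a critical node has index $J$, then its children whose last pair has the form $(J,y)$ are critical. Every address belongs to exactly one critical node, so the critical leaves carry an input for the small network. We call it the *embedded input*.

The *large network* has $C_0$ clients $(x_1,\dots,x_r,c)$, where $x_l\in P_l$ and $c$ is one of the $g^{12}$ tuples of Section 3.2. A node $(j_1,y_1,\dots,j_d,y_d)$ *covers* the $C_d$ clients with $x_l=\phi_{l,j_l}(y_l)$ for all $l\le d$. The servers are those of the small network, together with a new dump for each address of length less than $r$. The edges are as follows.

* A node of depth $d-1$ with index $J$ joins each client that it covers and that has $x_d\notin\phi_{d,J}(Q_d)$ to the dump of its address. The capacity of this dump is the number of such clients for a single node, namely $(1-\beta_d^{-5})C_{d-1}$.
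* A leaf treats the $g^{12}$ clients that it covers as the clients of the cell given by its address. It gives them the edges of Section 3.2, according to its own inputs.

Distinct nodes with the same address cover disjoint sets of clients, so no edge to a dump is repeated. The other edges do not depend on the input, and Alice lists each of them once.

Fix an address of length $d$. By (2), the servers that can be used by nodes whose addresses equal or extend it have total capacity at most
$$\sum_{l=d}^{r-1}\frac{n_l}{n_d}C_l+4g^{12}\frac{n_r}{n_d}\le6C_d .\tag{6}$$

**Lemma 4.2.** *Let $\Delta>5\alpha$. If the embedded input is in the support of $\mathcal D_{\mathcal Y}$, the large network is assignable. If it is in the support of $\mathcal D_{\mathcal N}$, the large network is $\alpha$-overloaded.*

*Proof.* Critical leaves cover disjoint sets of clients, and their edges form a copy of the small network. In the first case, assign these clients by Lemma 3.2. Any other client is joined to a dump by the deepest critical node that covers it, and we send it there. Each new dump then receives clients from one node only.

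In the second case, take the set $K$ of Lemma 3.2 in this copy. Consider a node that covers a client of $K$ but is not on the path from the root to that client's critical leaf. Suppose that it leaves this path at depth $d$, using the pair $(j',y')$ in place of $(J,y)$. Then $\phi_{d,j'}(y')=\phi_{d,J}(y)$. Injectivity gives $j'\ne J$, so $y'\in O_{d,J}$.

The index $J$ is determined by the first $d-1$ entries of the address. There are thus at most $n_d/\beta_d$ possibilities for the first $d$ entries of the node's address. By (6) and (4), all such nodes together add at most
$$\sum_{d=1}^r\frac{6n_dC_d}{\beta_d}=\frac{6r\,n_r}{g}\le n_r\le\frac{|K|}{\Delta}$$
to $\operatorname{cap}(K)$. Hence $\operatorname{cap}(K)\le5|K|/\Delta<|K|/\alpha$. ∎

### 4.2 Second step: bounding the information

Draw a large input as follows. All indices are uniform and independent. The embedded input is drawn independently from $\mathcal D=\frac12(\mathcal D_{\mathcal Y}+\mathcal D_{\mathcal N})$. All other leaves receive independent uniform inputs.

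Let $U_d$ list the indices of the critical nodes of depth less than $d$. Let $W_d$ list the contents of the subtrees rooted at the critical nodes of depth $d$. Both lists are ordered by address. They are independent, and $W_r$ is the embedded input.

The players' inputs are correlated at the critical leaves, which could help them to locate those leaves. The next lemma shows that they nevertheless learn little about them.

**Lemma 4.3.** *If $\Pi=(\Pi_1,\dots,\Pi_r)$ is the transcript of a deterministic protocol of cost $S\le gC_0$, then $\mathrm I(\Pi;W_r\mid U_r)\le n_r/\sqrt{T_r}$.*

*Proof.* We use two facts.

**(a)** Given $U_d$, one player's part of $W_d$ and all the indices in $W_d$ are jointly uniform. This holds because both marginals of $\mathcal D$ are uniform.

**(b)** Given $U_d$, a prefix of $\Pi$, and one player's part of $W_d$, that player's whole input is independent of the other player's part of $W_d$. Indeed, given $U_d$, the remaining data outside $W_d$ are uniform and independent of $W_d$, and fixing a prefix of $\Pi$ restricts the two inputs to a rectangle.

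Let $\iota_d=\mathrm I(\Pi_{\le d};W_d\mid U_d)$. We prove $\iota_d\le n_d/\sqrt{T_d}$ by induction, starting from $\iota_0=0$.

Let $v$ range over the $n_{d-1}$ critical nodes of depth $d-1$, and let $J=(J_v)_v$ be their indices. The sender of $\Pi_d$ does not hold these indices. The sender's part of $W_{d-1}$ is therefore $\xi=(\xi_v)_v$, where $\xi_v=(\xi_{v,j})_{j\in[T_d]}$ and $\xi_{v,j}$ consists of the sender's data in the subtrees of the children $(v,j,y)$, $y\in Q_d$. The sender's part of $W_d$ is $\xi_J=(\xi_{v,J_v})_v$.

Write $Z=(U_{d-1},\Pi_{\le d})$. The pair $(J,W_d)$ is a function of $W_{d-1}$, so $\mathrm I(\Pi_{<d};W_d\mid U_d)\le\iota_{d-1}$. Using (b),
$$\iota_d\le\iota_{d-1}+\mathrm I(\Pi_d;\xi_J\mid U_d,\Pi_{<d})\le\iota_{d-1}+\operatorname{def}(\xi_J,J\mid Z).\tag{7}$$
Facts (a) and (b) at depth $d-1$ give
$$\operatorname{def}(\xi\mid Z)\le S,\qquad \operatorname{def}(J\mid\xi,Z)=\mathrm I(J;\Pi_{<d}\mid\xi,U_{d-1})\le\iota_{d-1}\le S.$$
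Set $Z_v=(Z,\xi_{<v},J_{<v})$, $\gamma_v=\operatorname{def}(\xi_v\mid Z_v)$ and $\delta_v=\operatorname{def}(J_v\mid\xi_v,Z_v)$. By the chain rule, $\sum_v\gamma_v\le\operatorname{def}(\xi,J\mid Z)\le2S$ and $\sum_v\delta_v\le\iota_{d-1}$.

Suppose that $J_v$ were replaced by a fresh uniform index. The deficiency of $(\xi_{v,J_v},J_v)$ given $Z_v$ would then be
$$\frac1{T_d}\sum_j\operatorname{def}(\xi_{v,j}\mid Z_v)\le\frac{\gamma_v}{T_d}.$$
By Pinsker's inequality, this replacement changes the conditional law of $(\xi_v,J_v)$ by at most $\sqrt{\delta_v}$ in expected total variation. So, if $\Omega$ is the range of $(\xi_{v,J_v},J_v)$,
$$\operatorname{def}(\xi_{v,J_v},J_v\mid Z_v)\le\gamma_v/T_d+1+\sqrt{\delta_v}\,\log|\Omega|.\tag{8}$$

By (3), a subtree rooted at depth $d$ has at most $(r+1)T_d^{1/25}$ nodes, each holding at most $\sqrt{T_d}$ bits. Thus $\log|\Omega|\le2|Q_d|T_d$. The sum of the left sides of (8) over $v$ is at least $\operatorname{def}(\xi_J,J\mid Z)$. We substitute into (7), apply Cauchy–Schwarz, and divide by $n_d=n_{d-1}|Q_d|$ to get
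$$\frac{\iota_d}{n_d}\le\frac{\iota_{d-1}}{n_{d-1}}+\frac{2S}{T_dn_d}+\frac1{|Q_d|}+2T_d\sqrt{\frac{\iota_{d-1}}{n_{d-1}}}.$$
By induction, $\iota_{d-1}/n_{d-1}\le T_d^{-\lambda/2}\le T_d^{-300}$. By (5) and (3), the two middle terms are at most $2T_d^{-3/4}$ and $1/T_d$. The total is at most $T_d^{-1/2}$. ∎

**Theorem 4.4.** *Let $\Delta>5\alpha$. No randomized $r$-message protocol of cost at most $gC_0$ distinguishes assignable from $\alpha$-overloaded large networks with probability at least $2/3$.*

*Proof.* Suppose that one does. By Lemma 4.2 and averaging over its coins, some deterministic protocol determines with probability at least $2/3$ which half of $\mathcal D$ the embedded input came from.

We simulate this protocol on a small input $W_r\sim\mathcal D$. The players sample $U_r$ publicly. To generate $\Pi_d$, they use Lemma 2.1. Here $Q$ is the law of $\Pi_d$ given $(U_r,\Pi_{<d})$, and $P$ is its law given also the sender's part of $W_r$. By (b), $P$ is also its law given $(U_r,\Pi_{<d},W_r)$. The simulation therefore reproduces the joint law of $(U_r,W_r,\Pi)$ exactly, and the expected divergences sum to $\mathrm I(\Pi;W_r\mid U_r)$.

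By Lemma 4.3, this sum is at most $gN/\sqrt{T_r}\le N/g^7$. The expected communication is thus $O(N/g^7+r)$. Abort if the communication exceeds twenty times this bound, pad the messages to fixed lengths, and fix the coins. We obtain a deterministic $r$-message protocol of cost $O(r^2N/g^7)\le N/g^5$ that succeeds with probability at least $2/3-1/20>0.6$. Theorem 3.4 allows at most $0.55$. ∎

### 4.3 Proofs of the main results

*Proof of Theorems 1.1 and 1.3.* By construction $C_0=\Delta^\chi$, where the integer $\chi$ depends only on $r$ and satisfies $4\le\chi\le21\rho h=r^{O(r)}$. Choose $c_0$ so that $\varepsilon\le1/(2\chi^2)$. The hypothesis $2\le\alpha\le C^\varepsilon$ then gives $\log C\ge2\chi^2$.

Let $\Delta$ be the largest power of two with $\Delta^\chi\le C$. Then
$$\Delta\ge C^{1/(2\chi)}\ge\alpha^\chi\ge8\alpha,\qquad C<2^\chi C_0\le\Delta C_0.$$
Pad the large network to $C$ clients, giving each new client its own server of capacity $1$. By (6) with $d=0$, the total capacity is at most $6C$. It is at least $C$, since some inputs are assignable.

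Every server has degree at least its capacity. The rank $k$ of the associated FMMSM instance is therefore exactly $\alpha$ times the total capacity. It does not depend on the input and lies in $[\alpha C,6\alpha C]$. Moreover,
$$k^{1+\varepsilon}\le6\alpha C\cdot C^{2\varepsilon}\le\Delta^3C_0\le gC_0/r .$$
A $p$-pass algorithm with $k^{1+\varepsilon}$ bits would thus contradict Theorem 4.4. This proves Theorem 1.1.

For Theorem 1.3, replace each server by as many copies as its capacity. The resulting graph is simple. Its optimal load is $1$ if the network is assignable, and greater than $\alpha$ if the network is $\alpha$-overloaded. ∎

*Proof of Corollary 1.2.* For some $p=\Omega(\log\log C/\log\log\log C)$ we have $\varepsilon\ge(\log C)^{-0.01}$. Then $\alpha\le C^\varepsilon$, and $k^\varepsilon$ exceeds every polylogarithm of $k$. The first claim follows from Theorem 1.1.

Given a search algorithm, run it within its pass and memory bounds and keep one output element of each color. In one more pass, check that these $C$ elements exist, occur in the stream, and are independent. The check succeeds with probability at least $2/3$ on Yes instances and never succeeds on No instances. ∎

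## Appendix A: Proof of Theorem 3.3

We refine the protocol so that it exposes a few cells and leaves the others nearly uniform. We then show that $r$ messages cannot expose a long path, and that $\nu_\theta$ differs from $\nu$ only along long paths.

### A.1 Choosing the bijections

Call $\psi_{e,v}(\{b\}\times[g])$ the *block* of the cell $(e,b)$ at $v$. Consider an oriented simple path $e,e_1,\dots,e_j,e'$ in $B$, with $j\ge0$ and at most $L$ edges. Given the lift $\tilde B$, define an $N\times N$ matrix $M$ as follows. The entry $M_{bb'}$ counts the lifts of $e_1,\dots,e_j$ that start in the block of $(e,b)$ and end in the block of $(e',b')$. All row and column sums equal $g$, so the spectral norm of $M$ is $g$.

We call $\tilde B$ *expanding* if, for every such path, any set of at most $N/g^3$ rows of $M$ forms a matrix of norm at most $6\sqrt g$.

**Lemma A.1.** *The bijections $\psi_{e,v}$ can be chosen so that, under $\nu$, the lift is expanding with probability at least $1-2g^{-3}$.*

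*Proof.* Choose the bijections uniformly and independently, and fix a path. The blocks of $e'$ form a uniform partition, independent of everything else that defines $M$. For $a\le N/g^2$, the probability that some $a\times a$ submatrix has sum at least $8a$ is at most
$$\binom Na^2\binom{ag}{8a}\Big(\frac aN\Big)^{8a}\le\Big(\frac{e^{10}}{8^8}\,g^8\Big(\frac aN\Big)^6\Big)^a\le g^{-4a}.$$
By (1) there are at most $g$ paths. So with probability at least $1-2g^{-3}$, no path has such a submatrix.

Assume this event. Take at most $N/g^3$ rows, together with the at most $N/g^2$ columns in which they have nonzero entries. In the corresponding bipartite multigraph, every set of $n$ vertices spans at most $8n$ edges. By Hall's theorem, the edges can be oriented with all outdegrees at most $8$.

The orientation writes the submatrix as a sum of two nonnegative matrices. One has row sums at most $8$ and column sums at most $g$, and the other has the reverse. Each has norm at most $\sqrt{8g}$, and $2\sqrt{8g}<6\sqrt g$. Finally, fix the bijections by averaging. ∎

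**Lemma A.2.** *Let $\tilde B$ be expanding and let $\Gamma$ be a set of at most $N/g^3$ cells. Fix an oriented simple path $e_1,\dots,e_l$ in $B$ with $l\le L$, and disjoint sets $O,R\subseteq[l]$ with $|R|=q$. At most $g^{l-|O|-4}$ sequences $x_0,\dots,x_l$ of vertices above this path satisfy both of the following:*

* *for $j\in O$, the pair $x_{j-1}x_j$ is a link of $\tilde B$;*
* *for $j\notin O$, the vertices $x_{j-1},x_j$ lie in the two blocks of one cell above $e_j$, and this cell is in $\Gamma$ if $j\in R$.*

*Proof.* Let $n=l-|O|$. Any two consecutive positions outside $O$ are connected by one of the matrices $M$. The count is therefore
$$g^2\,\mathbf 1^\top D_1M_1D_2\cdots M_{n-1}D_n\mathbf 1,$$
where $D_i$ projects onto the cells of $\Gamma$ at positions in $R$, and is the identity otherwise. The factor $g^2$ accounts for the entry vertex in the first of these cells and the exit vertex in the last.

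At least $q-1$ of the products $D_iM_i$ have norm at most $6\sqrt g\le g^{3/4}$, and the others have norm at most $g$. The count is thus at most $g^2N\cdot g^{n-1}g^{-(q-1)/4}$. This is at most $g^{n-4}$, because $gN\le g^h$ and $(q-1)/4=h+4$. ∎

### A.2 Refining the protocol

A player's input is a string indexed by the cells, over some alphabet $\Sigma$. A set of such strings is *dense outside $\Gamma$* if two conditions hold. First, its members agree on $\Gamma$. Second, for a uniform member, every event that depends on $j$ cells outside $\Gamma$ has probability at most $2^j$ times its probability for a uniform string.

Set $\Gamma_0=\emptyset$. We extend the $d$-th message by two announcements. The sender first announces their input on $\Gamma_{d-1}$. The sender then announces the part containing their input in the following partition of their current set of possible inputs.

> While the set is nonempty, choose an inclusion-maximal set $G$ of cells outside $\Gamma_{d-1}$ on which some value is taken by at least a $(2/|\Sigma|)^{|G|}$ fraction of the remaining strings. The empty set always has this property. Remove the strings with that value as one part.

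Let $\Gamma_d=\Gamma_{d-1}\cup G$ for the announced part. By maximality, the sender's set is now dense outside $\Gamma_d$. The receiver's set is still dense outside $\Gamma_{d-1}$. The extended transcripts partition the inputs into rectangles that refine those of the original protocol.

Call an input *good* if its lift is expanding, $|\Gamma_r|\le N/g^3$, and no path of $L_0$ links lies entirely in cells of $\Gamma_r$.

**Lemma A.3.** *Under $\nu$, the input is good with probability at least $1-3g^{-2}$.*

*Proof.* We first bound $|\Gamma_r|$. For each player, take the deficiency of a uniform member of their current set on the cells that they have not yet fixed. The sum of the two deficiencies starts at $0$ and is never negative. In expectation, an original message raises it by at most its length, and the first announcement does not raise it.

Suppose that a part is removed when a fraction $\gamma$ of the set remains. Announcing this part changes the sum by at most $\log(1/\gamma)-|G|$. The expectation of $\log(1/\gamma)$ is at most $\int_0^1\log(1/x)\,dx<2$. Hence $\mathbb E|\Gamma_r|\le N/g^5+2r\le2N/g^5$, and $|\Gamma_r|>N/g^3$ with probability at most $2g^{-2}$.

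Next, let $\mathcal E_d$ be the event that the lift is expanding, $|\Gamma_d|\le N/g^3$, and some path of $L_0$ links has at least $q$ links in $\Gamma_d\setminus\Gamma_{d-1}$. Condition on the first $d$ extended messages and on the whole input of the $d$-th sender. This fixes $\Gamma_d$ and all links in $\Gamma_{d-1}$. We may assume that $|\Gamma_d|\le N/g^3$ and that these links extend to an expanding lift, since otherwise $\mathcal E_d$ cannot occur.

A path of $L_0$ links lies above a simple path of $B$, by the girth bound. There are at most $m(3\Delta)^{L_0}$ ways to choose that simple path, the set $O$ of positions in $\Gamma_{d-1}$, and a set $R$ of $q$ positions in $\Gamma_d\setminus\Gamma_{d-1}$. For each choice, Lemma A.2 leaves at most $g^{L_0-|O|-4}$ candidate sequences.

A candidate prescribes one value of the receiver's permutation in each of $L_0-|O|$ distinct cells outside $\Gamma_{d-1}$. By density, it is realized with probability at most $(2/g)^{L_0-|O|}$. So $\Pr[\mathcal E_d]\le m(6\Delta)^{L_0}g^{-4}$, and (1) gives $\sum_d\Pr[\mathcal E_d]\le g^{-3}$.

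Finally, a path of $L_0=rq$ links in $\Gamma_r$ has at least $q$ links in some $\Gamma_d\setminus\Gamma_{d-1}$. With Lemma A.1, the failure probability is at most $2g^{-2}+3g^{-3}\le3g^{-2}$. ∎

### A.3 Comparing the distributions

**Lemma A.4.** *If a final rectangle $\mathcal X$ contains a good input, then $|\nu_\theta(\mathcal X)/\nu(\mathcal X)-1|\le2g^{-4}$.*

*Proof.* A *potential link* is a cell together with a triple $(i,j,j')\in[g]^3$. It is *present* if $\sigma(i)=j$ and $\sigma'(i)=j'$. The density of $\nu_\theta$ with respect to $\nu$ is
$$\mathbb E_\zeta\prod_{\text{links }xx'}\Big(1+(-1)^{\operatorname{bit}(xx')\oplus\zeta_x\oplus\zeta_{x'}}\Big).$$
Expanding the product gives
$$\Big|\frac{\nu_\theta(\mathcal X)}{\nu(\mathcal X)}-1\Big|\le\sum_{F}\Big|\,\mathbb E_{\mathcal X}\Big[\mathbf 1[F\text{ is present}]\prod_{f\in F}(-1)^{\operatorname{bit}(f)}\Big]\Big|.\tag{9}$$
Here $F$ ranges over the nonempty sets of potential links that are contained in some lift and have even degree at every vertex outside the fibers of $v$ and $v'$.

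*Bounding one term.* Call a potential link *fixed* if its cell is in $\Gamma_{r-1}$, *half-fixed* if its cell is in $\Gamma_r\setminus\Gamma_{r-1}$, and *free* otherwise. Give it weight $0$ if it contradicts a permutation that a player has fixed. Otherwise give it weight $1$, $6/g$ or $4/g^4$, respectively. We claim that the term of $F$ in (9) is at most the product $\operatorname{wt}(F)$ of the weights of its links.

This is clear if some weight is $0$. Otherwise, let $F$ have $f_1$ half-fixed and $f_2$ free links. Apart from the signs of the free links, the integrand is a function of Alice's input times a function of Bob's input, each bounded by $1$ in absolute value. The function of the last receiver vanishes unless that player's permutations take $f_1$ prescribed values. For uniform permutations this has probability at most $(e/g)^{f_1}$, since $(g-j)!/g!\le(e/g)^j$.

Now integrate out everything except the variables $\bar X_i$ and $(a_i,\bar Y_i)$ of the free links. By density, this leaves two functions whose absolute values, as densities with respect to the uniform measure, are at most $2^{f_2}$ and $2^{f_1+f_2}(e/g)^{f_1}$.

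For uniform $\bar X,a,\bar Y$ and any real functions $\varphi,\varphi'$, Cauchy–Schwarz and Parseval's identity give
$$\big|\mathbb E[\varphi(\bar X)\,\varphi'(a,\bar Y)\,(-1)^{\bar X[a]\oplus\bar Y}]\big|\le g^{-4}\|\varphi\|_2\|\varphi'\|_2 ,$$
because the table has $g^8$ entries. Operator norms multiply under tensor products. The term is therefore at most $(2e/g)^{f_1}(4/g^4)^{f_2}$, as claimed.

*Summing the terms.* Each $F$ is an edge-disjoint union of cycles and of paths with both ends above $\{v,v'\}$. These project to non-backtracking walks in $B$. By the girth bound and the distance between $v$ and $v'$, each has length at least $\rho$.

Let $w$ be the total weight of all walks of at least $\rho$ potential links with non-backtracking projection. Since weights are multiplicative, the right side of (9) is at most $e^{w}-1$. It remains to show that $w\le g^{-4}$.

At a given vertex and above a given edge of $B$, the potential links have total weight $1$, $6$ or $4/g^2$, according to whether they are fixed, half-fixed or free. Consider the walks of length $L$ from a given vertex. Those that use a free link have total weight at most $L(6\Delta)^L/g^2$.

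Now take a walk of positive weight with no free link. Its fixed links belong to the lift of the good input, so fewer than $L_0$ of them occur consecutively. Since $L=qL_0$, the walk has at least $q$ half-fixed links. It is also determined by its sequence of vertices, because in each of its cells at least one permutation is fixed. Apply Lemma A.2 to the good lift with $\Gamma=\Gamma_r$, for each of the at most $(3\Delta)^L$ choices of the base path, the fixed positions $O$, and $q$ half-fixed positions $R$. These walks have total weight at most $(18\Delta)^Lg^{-4}$.

By (1), all walks of length $L$ from a given vertex thus have total weight at most $1/g$. Cut a longer walk into segments of length $L$ and a shorter remainder. There are $mgN\le mg^h$ starting vertices, so
$$w\le mg^h(6\Delta)^L\sum_{l\ge(h+5)L}g^{-\lfloor l/L\rfloor}\le2mL(6\Delta)^Lg^{-5}\le g^{-4}.\qquad∎$$

*Proof of Theorem 3.3.* The distance between the transcripts is at most $\sum_{\mathcal X}\max\{\nu(\mathcal X)-\nu_\theta(\mathcal X),0\}$, summed over the final rectangles. Those without a good input contribute at most $3g^{-2}$ by Lemma A.3. The others contribute at most $2g^{-4}$ by Lemma A.4. The total is at most $1/g$. ∎

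## Appendix B: Proof of Lemma 4.1

Over an alphabet of size $a$, at most $2^na^{(1-\gamma)n}$ words of length $n$ agree with a given word in at least $\gamma n$ positions. Greedy selection therefore gives at least $(a^\gamma/2)^n$ words, any two of which agree in fewer than $\gamma n$ positions. We use this twice.

*Constant contraction.* Let $w$ be the least power of two greater than $t$. Take $a=2^{96}$, $n=w$ and $\gamma=1/32$, and replace each letter by its indicator vector. This gives a set $\mathcal U$ of $4^w$ zero-one vectors of length $2^{96}w$ and weight $w$, with pairwise inner products below $w/32$.

Let $G=\mathbb Z_{32w}^{2^{96}w}$, with inner products taken modulo $32w$. For $u\in\mathcal U$ and $y\in G$, there is a unique $i\in[32]$ with $\langle y-iu,u\rangle\in[0,w)$. Define
$$\varphi_u(y)=(y-iu,\ i)\in G\times[32].$$
Each $\varphi_u$ is injective, and no two of these maps agree at any point.

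Suppose that $\varphi_{u'}(y)=(x,i)$ lies in $\varphi_u(G)$, where $u'\ne u$. Then $\langle y,u\rangle=\langle x,u\rangle+i\langle u',u\rangle\in[0,2w)$. So $y$ lies in a set $G_u$ that depends only on $u$ and contains a $1/16$ fraction of $G$.

*Amplification.* Let $\beta=2^D$. Using the alphabet $\mathcal U$, length $D$ and $\gamma=1/2$, choose $\beta^t\le2^{(w-1)D}$ words. Let $Q=G^D$ and $P=(G\times[32])^D$. If the $j$-th word is $(u_1,\dots,u_D)$, let $\phi_j=\varphi_{u_1}\times\dots\times\varphi_{u_D}$. These maps are injective, and no two agree at any point.

Any other word differs from the $j$-th in more than $D/2$ positions. Hence every $y\in O_j$ has $y_l\in G_{u_l}$ for more than $D/2$ values of $l$, and
$$|O_j|\le2^D\,16^{-D/2}\,|Q|=|Q|/\beta.$$
Finally, $|P|=\beta^5|Q|$ and $|Q|=\beta^\kappa$ with $\kappa=2^{96}w\log(32w)$. ∎
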